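# Maximal Diagonalization of Third-Order Tensors of Any Dimension: An Eigenvector Formulation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—De Lathauwer, De Moor and Vandewalle obtained the rotation that best diagonalizes a set of $(2\times2\times2)$ tensors from the dominant eigenvector of a real symmetric matrix. We extend their quadratic-form identity to real and complex $(n\times n\times n)$ tensors for every $n$. For $n>2$, the matrix is larger and is determined only up to a linear space of shifts. Once its largest eigenvalue has been minimized over these shifts, the dominant eigenspace contains the global optimum if it has dimension at most 2. For real $(3\times3\times3)$ tensors, the matrix is $(7\times7)$, and the same holds for every eigenspace dimension other than 3. It also holds for all $n$ when the off-diagonal residual is below an explicit threshold. Finally, for arbitrary sets of tensors of order $d\ge3$, we determine when the optimal value has a semidefinite representation in the Gram matrix of the data: exactly when $n=2$ and either the data are real or $d\le5$. Hence the exception for $(3\times3\times3)$ tensors does occur, and no larger program of this kind removes it.

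**Index Terms**—Independent component analysis, Jacobi rotation, multilinear algebra, semidefinite programming, tensor diagonalization.

## I. INTRODUCTION

In *independent component analysis* (ICA), one observes
$$Y=\mathbf MX+N,$$
where $X$ has $n$ independent components, $\mathbf M$ is unknown and $N$ is noise. After prewhitening, an orthogonal (unitary) separating matrix $\mathbf Q$ remains to be found. In simultaneous third-order tensor diagonalization (STOTD) [1], it is estimated from tensors $\mathcal T^{(l)}\in\mathbb K^{n\times n\times n}$, with $\mathbb K=\mathbb R$ or $\mathbb C$. These may be a third-order cumulant or the slices of a fourth-order cumulant. One maximizes
$$f(\mathbf Q)=\sum_l\sum_{i=1}^n|c^{(l)}_{iii}|^2,\qquad \mathcal C^{(l)}=\mathcal T^{(l)}\times_1\mathbf Q\times_2\mathbf Q^*\times_3\mathbf Q^*, \tag{1}$$
where $*$ denotes complex conjugation. We call the maximum $f_{\max}$. Norms are Euclidean (Frobenius), and $\|\mathcal T\|^2=\sum_l\|\mathcal T^{(l)}\|^2$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and "dominant" refers to $\lambda_1$.

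The main result of [1, Ths. 1 and 2] concerns $n=2$. It states that $f=U^T\mathbf BU$, where the unit vector $U\in\mathbb R^2$ ($\mathbb R^3$) encodes the rotation. Larger problems are treated there pair by pair, without a guarantee of global optimality.

Section II extends this identity to every $n$ and gives conditions under which a dominant eigenvector still yields the global optimum. Section III describes the resulting block rotation, derives a certificate of global optimality, and settles for which dimensions and orders an unconditional formula of this type exists.

The closest earlier work is that of Usevich, Li and Comon [2]. They extend the identity of [1] to a general class of criteria of order at most 3, derive the polynomial subproblem for higher orders, and note that the latter has in general no closed-form solution in the complex case. Their subproblems are all two-dimensional. Pairwise optimality need not imply even local optimality when $n=3$ [3, Ex. 4.6], and convergence theorems for pairwise schemes, such as those of [2], [4], do not identify the limit as a global maximizer. A different semidefinite relaxation for three-dimensional frames appears in [5].

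Several of our tools are borrowed. Representing commuting subspaces by exterior products is classical; see [6] for $n=3$. Restrictions on the rank of inexact solutions of semidefinite relaxations are studied in [7], and exactness under small perturbations in [8]. Our impossibility proof follows the method of Scheiderer [9], in a form close to [10], and uses a polynomial of Choi and Lam [11]. The analogous impossibility for the Grassmannian of planes in $\mathbb R^5$ is proved in [12]; here we need it for a three-dimensional linear section of that Grassmannian.

## II. MAXIMAL DIAGONALIZATION IN ANY DIMENSION

We first define the vector $U$ and then the matrix $\mathbf B$. No symmetry of the tensors is required.

Let $\mathsf H$ be the real Euclidean space of symmetric (Hermitian) $(n\times n)$ matrices, and $\mathsf S$ its traceless part. Let $V_i$ be the columns of $\mathbf Q^H$. The projectors $\mathbf P_i=V_iV_i^H$ are orthonormal in $\mathsf H$, so that
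$$U(\mathbf Q)=\mathbf P_1\wedge\cdots\wedge\mathbf P_n\in\Lambda^n\mathsf H \tag{2}$$
has unit length. We call it a *frame vector*. It determines $\mathbf Q$ up to the order and phases of the rows. Let $\mathsf U$ be the linear span of the frame vectors, with a fixed orthonormal basis.

An alternating real-bilinear map $\beta$ on $\mathsf H$ induces a linear map on $\Lambda^n\mathsf H$:
$$\beta^\sharp(\mathbf A_1\wedge\cdots\wedge\mathbf A_n)=\sum_{i<j}\beta(\mathbf A_i,\mathbf A_j)\otimes\mathbf A_{[ij]},\qquad \mathbf A_{[ij]}=(-1)^{i+j+1}\bigwedge_{k\ne i,j}\mathbf A_k. \tag{3}$$
Let $\mathbf T^{(l)}_r=(t^{(l)}_{abr})_{a,b}$ be the matrix slices of the data. Let $\tau(\mathbf A)$ be the matrix with $(l,r)$ entry $\operatorname{tr}(\mathbf T^{(l)}_r\mathbf A)$. From now on,
$$\beta(\mathbf A,\mathbf A')=\tau(\mathbf A)\mathbf A'-\tau(\mathbf A')\mathbf A.$$
For $Z\in\mathsf U$, define
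$$\mathbf LZ=\big((\mathbf T^{(l)}_r\wedge Z)_{l,r},\ \beta^\sharp Z\big),\qquad Z^T\mathbf BZ=\|\mathcal T\|^2\|Z\|^2-\|\mathbf LZ\|^2. \tag{4}$$
The exterior products in (4) are taken over $\mathbb K$, with $\mathsf H\otimes\mathbb K=\mathbb K^{n\times n}$. The matrix $\mathbf B$ is real symmetric, and it is a sum of contributions of the individual tensors.

**Theorem 1:** For every $n\ge2$, every finite set of real (complex) $(n\times n\times n)$ tensors and every orthogonal (unitary) $\mathbf Q$,
$$f(\mathbf Q)=U(\mathbf Q)^T\,\mathbf B\,U(\mathbf Q). \tag{5}$$

*Proof:* See Appendix A. ■

For $n=2$, we have $U=\frac12(\mathbf P_1-\mathbf P_2)\wedge\mathbf I$. For a Givens rotation with angles $\alpha,\phi$, its coordinates in a suitable basis are $(\cos2\alpha,\sin2\alpha)$ in the real case and $(\cos2\alpha,\sin2\alpha\sin\phi,\sin2\alpha\cos\phi)$ in the complex case. Thus (5) contains both theorems of [1].

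For $n>2$, not every unit vector of $\mathsf U$ is a frame vector. Let $\mathsf N$ be the space of symmetric matrices whose quadratic forms vanish on all frame vectors. We call its elements *shifts*. Like $\mathsf U$, this space depends only on $n$ and $\mathbb K$. Adding a shift to $\mathbf B$ preserves (5), so that
$$f_{\max}\le\bar\lambda\stackrel{\rm def}{=}\min_{\mathbf N\in\mathsf N}\lambda_1(\mathbf B+\mathbf N). \tag{6}$$
This minimization is convex. We call (6) *exact* if equality holds. In that case, for any minimizing $\mathbf N$, a matrix $\mathbf Q$ is globally optimal if and only if $U(\mathbf Q)$ is a dominant eigenvector of $\mathbf B+\mathbf N$. For $n=2$, we have $\mathsf N=\{0\}$, and (6) is always exact.

**Theorem 2:** The minimum in (6) is attained. Let $\mu$ be the multiplicity of the dominant eigenvalue at a minimizer.

(a) For every $n$ and both fields, (6) is exact if $\mu\le2$.

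(b) For real $(3\times3\times3)$ tensors, $\dim\mathsf U=7$ and $\dim\mathsf N=5$. Every shift satisfies
$$\lambda_4(\mathbf B+\mathbf N)\le f_{\max}\le\lambda_1(\mathbf B+\mathbf N),$$
and (6) is exact whenever $\mu\ne3$.

*Proof:* See Appendix A. ■

## III. ICA BY BLOCK ROTATIONS

### A. Basic Idea

A rotation of $n$ selected source estimates changes only the diagonal entries of the corresponding $(n\times n\times n)$ subtensors. Section II can therefore be applied to a whole problem with few sources, or to blocks of a larger one. For triples, the matrix has size 7 in the real case and at most 20 in the complex case. We claim no polynomial bound on its size for general $n$, and we report no numerical experiments.

### B. Computation

**Algorithm 1:** *One block rotation*

1. Form $\mathbf B$ from (4).
2. Minimize $\lambda_1(\mathbf B+\mathbf N)$ over $\mathsf N$ by semidefinite programming.
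3. Look for a frame vector $U$ in the dominant eigenspace. If there is none, return only the bound $\bar\lambda$.
4. Solve the linear equations $\mathbf A\wedge U=0$ for $\mathbf A\in\mathsf H$. Take the eigenvectors of a solution with distinct eigenvalues as the columns of $\mathbf Q^H$.

By the proof of Theorem 2, Step 3 is immediate if $\mu=1$ and requires at most a quadratic equation if $\mu=2$. For real triples with $\mu\ge4$, it is an intersection problem of degree 5.

### C. Properties

*1) Global Optimality:* For a given $\mathbf Q$, put
$$\epsilon^2=\|\mathcal T\|^2-f(\mathbf Q),\qquad \kappa_i^2=\sum_l|c^{(l)}_{iii}|^2,\qquad \bar\kappa=\max_i\kappa_i,$$
$$\kappa^2=\min\Big\{\sum_i\kappa_i^2a_i^2:\ a\in\mathbb R^n,\ \sum_ia_i=0,\ \|a\|=1\Big\}.$$
Then $\min_i\kappa_i\le\kappa\le\bar\kappa$, and $\kappa>0$ exactly when at most one $\kappa_i$ vanishes. For the slices of an exact fourth-order cumulant and the true separator, the $\kappa_i$ are the absolute kurtoses of the sources. Thus $\kappa>0$ is the identifiability condition of [1, Th. 3].

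**Theorem 3 (Certificate):** Let $n\ge2$ and let $\mathbf Q$ be a stationary point of $f$ at which
$$\kappa>0,\qquad \epsilon\le\frac{\kappa^2}{10\,\bar\kappa}. \tag{7}$$
Then (6) is exact, and $\mathbf Q$ is the unique global maximizer up to the order and phases of its rows.

*Proof:* See Appendix A. ■

The constant depends neither on $n$ nor on the number of tensors. Moreover, (7) can be checked at a stationary point found by ordinary STOTD sweeps, without forming $\mathbf B$.

*Remark 1:* Suppose the data lie within distance $\epsilon_0\le\kappa_0^2/(16\bar\kappa_0)$ of an exactly diagonalizable set with parameters $\kappa_0>0$ and $\bar\kappa_0$. Then (7) holds at a global maximizer. Indeed, $\epsilon\le\epsilon_0$ there. By Weyl's inequality for the stacked mode-3 unfoldings, the sorted $\kappa_i$ are within $2\epsilon_0\le\kappa_0/8$ of their noise-free values. Hence $10\epsilon\bar\kappa\le\frac{45}{64}\kappa_0^2<\frac{49}{64}\kappa_0^2\le\kappa^2$.

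*2) Limits of the Approach:* Could a larger matrix give a formula that is exact for all data? We answer this for every order $d\ge3$. Define $f$ as in (1), with any fixed pattern of conjugations. It is a linear function $f_{\mathbf\Gamma}$ of the Gram matrix
$$\mathbf\Gamma=\sum_l\operatorname{vec}(\mathcal T^{(l)})\operatorname{vec}(\mathcal T^{(l)})^H.$$
As the set of tensors varies, $\mathbf\Gamma$ ranges over all positive semidefinite matrices.

*Definition 1:* An *eigenvalue formula of size $m$* consists of a linear map $\mathbf B(\cdot)$ into the real symmetric $(m\times m)$ matrices and a fixed subspace $\mathsf N$ of such matrices, with
$$f_{\max}(\mathbf\Gamma)=\min_{\mathbf N\in\mathsf N}\lambda_1(\mathbf B(\mathbf\Gamma)+\mathbf N)\quad\text{for all }\mathbf\Gamma\succeq0.$$
It is *unshifted* if $\mathsf N=\{0\}$. More generally, a *semidefinite formula* exists if $\{(\mathbf\Gamma,\lambda):\mathbf\Gamma\succeq0,\ f_{\max}(\mathbf\Gamma)\le\lambda\}$ is a spectrahedral shadow, i.e., a linear image of the solution set of a linear matrix inequality.

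**Theorem 4 (Classification):** Let $n\ge2$ and $d\ge3$.

(a) For $n=2$, an eigenvalue formula exists in the following cases, with the stated minimal size.

| Field | Order | Minimal size |
|---|---|---|
| $\mathbb R$ | any $d$ | $\lfloor d/2\rfloor+1$ |
| $\mathbb C$ | $3$ | $3$ |
| $\mathbb C$ | $4,5$ | $6$ |

(b) If $n\ge3$, or if $\mathbb K=\mathbb C$ and $d\ge6$, there is no semidefinite formula of any size.

(c) An unshifted formula exists if and only if $n=2$ and $d=3$.

*Proof:* See Appendix A. ■

Existence in (a) combines the polynomial form of the subproblem [2] with classical sum-of-squares theorems. Part (b) shows that (6) fails to be exact for some real $(3\times3\times3)$ data, and by continuity on an open set of such data. The exception $\mu=3$ in Theorem 2(b) is therefore necessary, and the bound 2 in Theorem 2(a) cannot be raised. Part (b) concerns formulas valid for all sets of tensors, and it does not exclude other solvers, such as polynomial elimination.

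## IV. CONCLUSION

The third-order diagonalization criterion is a quadratic form in the frame vector in every dimension. After an optimal shift, a dominant eigenvector gives the global optimum if the dominant eigenvalue is at most double, if the residual satisfies (7), or, for real triples, if that eigenvalue is not exactly triple. Among orders $d\ge3$, a semidefinite formula valid for all sets of tensors exists only for real plane rotations and for complex plane rotations up to order 5.

## APPENDIX A
## PROOFS

### Theorem 1

We have $c^{(l)}_{ijk}=\sum_r(V_i^H\mathbf T^{(l)}_rV_j)(V_k)_r$. The matrices $V_iV_j^H$ form an orthonormal basis of $\mathbb K^{n\times n}$, and $\|\mathbf T\wedge U\|$ is the distance from $\mathbf T$ to the $\mathbb K$-span of the $\mathbf P_i$. Hence
$$\sum_{l,r}\|\mathbf T^{(l)}_r\wedge U\|^2=\sum_{l,r}\sum_{i\ne j}|V_i^H\mathbf T^{(l)}_rV_j|^2=\sum_{l,k}\sum_{i\ne j}|c^{(l)}_{ijk}|^2.$$
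Row $l$ of $\beta(\mathbf P_i,\mathbf P_j)$ equals $c^{(l)}_{iij}V_j^H-c^{(l)}_{jji}V_i^H$. Since the $\mathbf P_{[ij]}$ are orthonormal,
$$\|\beta^\sharp U\|^2=\sum_l\sum_{i\ne j}|c^{(l)}_{iij}|^2.$$
Together, the two sums count each off-diagonal entry once. So $\|\mathbf LU\|^2=\|\mathcal T\|^2-f$. ■

### Three Lemmas

Let $\gamma(\mathbf A,\mathbf A')=[\mathbf A,\mathbf A']$ be the commutator. All frame vectors, and hence all $Z\in\mathsf U$, satisfy
$$\mathbf I\wedge Z=0,\qquad\gamma^\sharp Z=0. \tag{8}$$
A multivector is *decomposable* if it is a single exterior product.

**Lemma 1:** Every decomposable unit vector of $\mathsf U$ is a frame vector.

*Proof:* Write it as a product of $n$ orthonormal matrices. By (3) and (8), they commute. They therefore span the space of all elements of $\mathsf H$ that are diagonal in some orthonormal basis. The sign can be adjusted by exchanging two basis vectors. ■

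**Lemma 2:** If real bivectors satisfy $a\wedge a=-b\wedge b\ne0$, then $a\wedge b$ is a multiple of $a\wedge a$.

*Proof:* If $a$ has rank at least 6, project both bivectors onto a six-dimensional space on which $a$ is nondegenerate. There, the normal form of a skew matrix gives $\operatorname{Pf}(\star(a\wedge a)/2)=\operatorname{Pf}(a)^2$, where $\star$ is the Hodge star, and likewise for $b$. The Pfaffian is cubic, so $\operatorname{Pf}(a)^2=-\operatorname{Pf}(b)^2$, a contradiction.

Thus $a$ has rank 4, and by symmetry so has $b$. Both are supported on the four-dimensional space determined by $a\wedge a$, whose fourth exterior power is a line. ■

For $n=3$, (8) lets us remove the factor $\mathbf I/\sqrt3$. This places $\mathsf U$ in the kernel of the commutator on $\Lambda^2\mathsf S$. The kernel has dimension $10-3=7$ in the real case and $28-8=20$ in the complex case.

In the real case, let $\mathbf E_{ab}$ be the matrix units. Define, together with their cyclic permutations,
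$$\mathbf F_1=\mathbf E_{23}+\mathbf E_{32},\qquad\mathbf D_1=\tfrac12(\mathbf E_{22}-\mathbf E_{33}),\qquad\mathbf G_1=3\mathbf E_{11}-\mathbf I.$$
Then $\sum_i\mathbf G_i=0$, $[\mathbf G_1,\mathbf F_1]=0$ and $[\mathbf D_1,\mathbf F_1]=-[\mathbf F_2,\mathbf F_3]$. So the kernel has coordinates $(s,x,y)\in\mathbb R^{1+3+3}$:
$$Z=s\,\mathbf G_1\wedge\mathbf G_2+\sum_{\rm cyc}(\mathbf H_1\wedge\mathbf F_1+y_1\mathbf F_2\wedge\mathbf F_3),\qquad\mathbf H_i=x_i\mathbf G_i+y_i\mathbf D_i.$$
Expanding the decomposability condition $Z\wedge Z=0$ gives five linearly independent quadratic equations:
$$sy_1\,\mathbf G_2\wedge\mathbf G_3=\mathbf H_2\wedge\mathbf H_3\ \ \text{(and cyclically)},\qquad\sum_iy_i\mathbf H_i=0. \tag{9}$$

**Lemma 3:** Let $n=3$ and $\mathbb K=\mathbb R$. The functions $\zeta=x/s$ are analytic coordinates on $SO(3)$ near $\mathbf I$, and
$$y/s=(\zeta_2\zeta_3,\ \zeta_3\zeta_1,\ \zeta_1\zeta_2)+O(\|\zeta\|^3). \tag{10}$$
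Moreover, $\dim\mathsf U=7$, $\dim\mathsf N=5$, and every quadratic form in $U(\mathbf Q)$ is a linear combination of criteria (1).

*Proof:* A rotation by $\theta$ about axis $i$ has a frame vector proportional to $\mathbf G_i\wedge(2\cos2\theta\,\mathbf D_i\pm\sin2\theta\,\mathbf F_i)$. So the Jacobian of $\zeta$ at $\mathbf I$ is diagonal and invertible. The first three equations of (9) give (10) by the implicit function theorem. The seven coordinates are therefore linearly independent on frame vectors, and $\dim\mathsf U=7$.

By (9), the quadratic forms in $U(\mathbf Q)$ span at most $28-5=23$ functions. By Theorem 1, their span contains that of the criteria. Squares of cubic forms span all sextics, so the span of the criteria contains $\sum_ih(V_i)$ for every spherical harmonic $h$ of degree 0, 4 or 6.

In each of these degrees, $h\mapsto\sum_ih(V_i)$ is an equivariant map on an irreducible $SO(3)$-module. It is nonzero: the Legendre zonal harmonic with pole $V_1$ gives the values $3$, $7/4$ and $3/8$, respectively. The three modules are inequivalent, so the criteria span at least $1+9+13=23$ dimensions. Hence the two spans agree and $\dim\mathsf N=5$. ■

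### Theorem 2

Call a matrix $\mathbf X\succeq0$ on $\mathsf U$ *feasible* if $\operatorname{tr}\mathbf X=1$ and $\mathbf X\perp\mathsf N$. The Haar average of $UU^T$ is feasible and positive definite. Every nonzero shift therefore has a positive eigenvalue. So the objective in (6) is coercive, and its minimum is attained.

At a minimizer, some subgradient of $\lambda_1$ is orthogonal to $\mathsf N$. This subgradient is a feasible $\mathbf X$ with range in the dominant eigenspace, and
$$\bar\lambda=\operatorname{tr}(\mathbf B\mathbf X). \tag{11}$$

(a) We may assume $n\ge3$. Write $\mathbf X=ZZ^T+Z'Z'^T$ with $Z\ne0$. By Lemma 1, it suffices to find a nonzero decomposable vector in the span of $Z$ and $Z'$.

Regard multivectors as alternating forms on $\mathsf H$. For an ordered basis $g=(g_1,g_2,\dots)$ of $\mathsf H$, put
$$p_{ij}(Z)=Z(g_1,\dots,g_{n-2},g_{n-2+i},g_{n-2+j}),\qquad q_g=p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}.$$
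A multivector is decomposable if and only if all its contractions with $n-2$ vectors are decomposable bivectors [13], i.e., if and only if all $q_g$ vanish on it. In particular, the $q_g$ define shifts, so $q_g(Z)+q_g(Z')=0$.

If $Z$ is decomposable, we are done. Otherwise, $Z$ and $Z'$ are independent, and
$$\rho(g)=q_g(Z,Z')/q_g(Z)$$
is a rational function of $g$, where $q_g(\cdot,\cdot)$ is the associated symmetric bilinear form.

Fix the span of $g_1,\dots,g_{n-2}$, and let $a,b$ be the two-forms that $Z,Z'$ induce on the quotient by contraction. Then $q_g(Z)$, $q_g(Z,Z')$ and $q_g(Z')$ are the values of one linear functional on $a\wedge a$, $a\wedge b$ and $b\wedge b$. As $g$ varies, these functionals separate four-vectors. Thus $a\wedge a=-b\wedge b$, and by Lemma 2, $\rho$ depends only on the fixed span.

Next, fix the span of $g_1,\dots,g_{n+2}$ instead. The same argument applies to the Hodge duals of the restrictions of $Z,Z'$ to this span, which are again bivectors.

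So $\rho$ is invariant under all changes of basis that preserve either span. These include the diagonal matrices and the elementary matrices $\mathbf I+t\mathbf E_{i,i\pm1}$, which generate the general linear group. Hence $\rho$ is constant. For all $g$,
$$q_g(\cos\theta\,Z+\sin\theta\,Z')=(\cos2\theta+\rho\sin2\theta)\,q_g(Z),$$
and a suitable $\theta$ gives the required decomposable vector.

(b) The dimensions are in Lemma 3. The Grassmannian of planes in $\mathbb C^5$ has dimension 6 and degree 5 in $\mathbb P^9$. The complexification of a generic real four-dimensional subspace of $\Lambda^2\mathbb R^5$ thus meets it in five points. Conjugation permutes these points, so one is real. By compactness, every real four-dimensional subspace contains a decomposable unit vector.

Apply this to the span of four leading eigenvectors of $\mathbf B+\mathbf N$. Lemma 1 gives $f_{\max}\ge\lambda_4$. This proves exactness for $\mu\ge4$, and (a) covers $\mu\le2$. ■

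### Theorem 3

Replacing $\mathcal T^{(l)}$ by $\mathcal C^{(l)}$ and acting on $\mathsf H$ by $\mathbf A\mapsto\mathbf Q\mathbf A\mathbf Q^H$ preserves $\mathsf U$, $\mathsf N$ and $\|\mathbf LZ\|$. We may therefore assume $\mathbf Q=\mathbf I$. Put $U_0=U(\mathbf I)$ and $\sigma=\bar\kappa+\epsilon$. Then $\|\mathbf LU_0\|=\epsilon$, and
$$\|\tau(\mathbf A)\|\le\sigma\|\mathbf A\|,\qquad\sum_j\|\tau(\mathbf P_j)\mathbf A\|^2\le\sigma^2\|\mathbf A\|^2,\qquad\sum_{l,r}\Big\|\sum_it^{(l)}_{iir}\mathbf A_i\Big\|^2\le\sigma^2\sum_i\|\mathbf A_i\|^2. \tag{12}$$
Indeed, each bound holds with $\bar\kappa$ for the diagonal part of the data, and with $\epsilon$ for the remainder by the Cauchy–Schwarz inequality. Inner products below are real parts of Hermitian ones.

*Step 1: Expansion around $U_0$.* Split $\mathsf H$ into diagonal and zero-diagonal matrices. Expand $Z\in\Lambda^n\mathsf H$ orthogonally by the number of zero-diagonal factors:
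$$Z=zU_0+\sum_i\mathbf P_1\wedge\cdots\wedge\mathbf Z_i\wedge\cdots\wedge\mathbf P_n+\sum_{i<j}Z_{ij}\wedge\mathbf P_{[ij]}+\cdots.$$
Here $\mathbf Z_i$ replaces $\mathbf P_i$, and $Z_{ij}$ is a bivector. For an alternating bilinear map $\chi$, the coefficient of $\mathbf P_{[ij]}$ in $\chi^\sharp Z$ is
$$z\chi(\mathbf P_i,\mathbf P_j)+\chi(\mathbf Z_i,\mathbf P_j)+\chi(\mathbf P_i,\mathbf Z_j)+\chi(Z_{ij}). \tag{13}$$
A decomposable $Z$ with $z\ne0$ equals $z\bigwedge_i(\mathbf P_i+\mathbf Z_i/z)$. By continuity, every decomposable $Z$ satisfies $zZ_{ij}=\mathbf Z_i\wedge\mathbf Z_j$.

Let $\mathbf X=\sum_\nu Z^\nu(Z^\nu)^T$ be feasible, with $Z^\nu=z^\nu U_0+Z^\nu_\perp$. Put
$$\delta=\sum_\nu\|Z^\nu_\perp\|^2,\qquad Y=\sum_\nu z^\nu Z^\nu_\perp\in\mathsf U.$$
Feasibility gives $Y_{ij}=\sum_\nu\mathbf Z^\nu_i\wedge\mathbf Z^\nu_j$. If $\|\chi(\mathbf A,\mathbf A')\|\le b\|\mathbf A\|\|\mathbf A'\|$, the triangle inequality yields
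$$\Big(\sum_{i<j}\|\chi(Y_{ij})\|^2\Big)^{1/2}\le\frac b{\sqrt2}\sum_{\nu,i}\|\mathbf Z^\nu_i\|^2\le\frac{b\,\delta}{\sqrt2}. \tag{14}$$
For $\beta$ we can take $b=2\sigma$. For $\gamma$ we can take $b=\sqrt2$, as one sees by diagonalizing $\mathbf A$.

*Step 2: The first-order part of $Y$ is nearly tangent.* By (8), (13) and (14),
$$\sum_{i<j}\big\|[\mathbf Y_i,\mathbf P_j]+[\mathbf P_i,\mathbf Y_j]\big\|^2\le\delta^2.$$
Fix $a\ne b$, and put $\alpha=e_a-e_b$ and $w_i=(\mathbf Y_i)_{ab}$. The $(a,b)$ entry of the matrix above is $\alpha_iw_j-\alpha_jw_i$. By Lagrange's identity,
$$\sum_{i<j}|\alpha_iw_j-\alpha_jw_i|^2=2\|w-k_{ab}\alpha\|^2,\qquad k_{ab}=\alpha^Tw/2.$$
The $k_{ab}$ form a skew-Hermitian matrix $\mathbf K$ with zero diagonal. Summing over $(a,b)$, we obtain
$$\mathbf Y_i=[\mathbf P_i,\mathbf K]+\mathbf R_i,\qquad\sum_i\|\mathbf R_i\|^2\le\delta^2/2. \tag{15}$$

*Step 3: The cross term.* The derivative $\dot U$ of $U(e^{t\mathbf K})$ at $t=0$ has first-order components $[\mathbf P_i,\mathbf K]$ and no others. Stationarity gives $\langle\mathbf LU_0,\mathbf L\dot U\rangle=0$. The only components of $\mathbf L(Y-\dot U)$ that can pair with $\mathbf LU_0$ are
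$$-\sum_it^{(l)}_{iir}\,\mathbf R_i\wedge U_0\qquad\text{and}\qquad\big(\beta(\mathbf R_i,\mathbf P_j)-\beta(\mathbf R_j,\mathbf P_i)+\beta(Y_{ij})\big)\otimes\mathbf P_{[ij]}.$$
By (12) and (15), the first family has norm at most $\sigma\delta/\sqrt2$. The same bounds give $\sum_{i,j}\|\beta(\mathbf R_i,\mathbf P_j)\|^2\le2\sigma^2\delta^2$. With (14), the second family then has norm at most $(2+\sqrt2)\sigma\delta$. Since $\frac12+(2+\sqrt2)^2<(7/2)^2$,
$$|\langle\mathbf LU_0,\mathbf LY\rangle|\le\tfrac72\,\epsilon\sigma\delta. \tag{16}$$

*Step 4: The gap.* Let $Z\in\mathsf U$ be orthogonal to $U_0$. By (8), the Gram matrix of the $\mathbf P_i\wedge Z$ annihilates the all-ones vector. Its trace is at least $\|Z\|^2$, because a component with $k$ zero-diagonal factors is counted $k$ times. Hence $\sum_i\kappa_i^2\|\mathbf P_i\wedge Z\|^2\ge\kappa^2\|Z\|^2$. Using only the first part of $\mathbf L$, we get
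$$\|\mathbf LZ\|\ge(\kappa-\epsilon)\|Z\|. \tag{17}$$

Condition (7) implies $\epsilon\le\kappa/10$. From (16) and (17),
$$\begin{aligned}\|\mathcal T\|^2-\operatorname{tr}(\mathbf B\mathbf X)&=\sum_\nu\|\mathbf LZ^\nu\|^2\ge(1-\delta)\epsilon^2-7\epsilon\sigma\delta+(\kappa-\epsilon)^2\delta\\&=\epsilon^2+(\kappa^2-2\kappa\epsilon-7\bar\kappa\epsilon-7\epsilon^2)\,\delta\ \ge\ \epsilon^2+0.03\,\kappa^2\delta.\end{aligned}$$
So $\operatorname{tr}(\mathbf B\mathbf X)\le f(\mathbf I)$ for every feasible $\mathbf X$, with equality only for $\mathbf X=U_0U_0^T$. Exactness follows from (11). Uniqueness follows by taking $\mathbf X=U(\mathbf Q')U(\mathbf Q')^T$. ■

### Theorem 4

Let $\mathsf F_{n,d}$ be the space of functions $\sum_ip(\mathbf P_i)$, with $p$ a real polynomial of degree at most $d$ on $\mathsf H$. Let $\mathsf P_{n,d}$ be its cone of nonnegative functions.

The $f_{\mathbf\Gamma}$ with symmetric (Hermitian) $\mathbf\Gamma$ make up all of $\mathsf F_{n,d}$. Indeed, Kronecker products $\mathbf\Gamma$ give all products of $d$ linear forms in $\mathbf P_i$, and $\operatorname{tr}\mathbf P_i=1$. Since $f_{\mathbf I}=n$, every element of $\mathsf F_{n,d}$ can be written as $\lambda-f_{\mathbf\Gamma}$ with $\mathbf\Gamma\succ0$.

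For $n=2$, let $W\in\mathbb R^2$ ($\mathbb R^3$) be the unit vector of coordinates of $(\mathbf P_1-\mathbf P_2)/\sqrt2$. The projectors are affine in $W$ and are exchanged by $W\mapsto-W$. Hence $\mathsf F_{2,d}$ is the space of forms of degree $2k$ in $W$, with $k=\lfloor d/2\rfloor$.

*Part (a).* The unit vectors $W^{\otimes k}$ span a space whose dimension $m$ is the size in the table. Choose $\mathbf B(\mathbf\Gamma)$ linearly so that it represents $f_{\mathbf\Gamma}$ as a quadratic form in $W^{\otimes k}$. Let $\mathsf N$ consist of the matrices that represent zero. Then $\lambda_1(\mathbf B+\mathbf N)\ge f_{\max}$ for all $\mathbf N\in\mathsf N$.

Nonnegative binary forms, quadratic forms and ternary quartics are sums of squares [14]. So $f_{\max}-f$ is represented by some $\mathbf G\succeq0$, and $\mathbf N=f_{\max}\mathbf I-\mathbf B-\mathbf G$ attains equality.

For minimality, take any eigenvalue formula. Choose unit vectors $W_1,\dots,W_m$ and forms $\ell_i$ of degree $k$ with $\ell_i(W_j)=\delta_{ij}$, and put $\ell_{m+1}=0$. Write $\ell_i^2=b_i-f_{\mathbf\Gamma_i}$ with $\mathbf\Gamma_i\succ0$. The formula supplies matrices $\mathbf S_i=b_i\mathbf I-\mathbf B(\mathbf\Gamma_i)-\mathbf N_i\succeq0$.

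Suppose that for some $i\le m$, the range of $\mathbf S_i$ lies in that of $\sum_{j>i}\mathbf S_j$. For small $t>0$, both $\sum_{j>i}\mathbf S_j-t\mathbf S_i$ and $\sum_{j>i}\mathbf\Gamma_j-t\mathbf\Gamma_i$ are then positive semidefinite. The formula gives $\sum_{j>i}\ell_j^2-t\ell_i^2\ge0$, which fails at $W_i$. So the ranks of the partial sums increase strictly $m$ times, and the size is at least $m$.

*Part (b): Reduction.* Spectrahedral shadows are preserved by linear images, linear sections and passage to the dual cone [15]. A semidefinite formula would make $\mathsf P_{n,d}$ a shadow, through $(\mathbf\Gamma,\lambda)\mapsto\lambda-f_{\mathbf\Gamma}$. Its sections $\mathsf P_{n,d'}$, $d'\le d$, would be shadows too.

The complex $\mathsf P_{2,6}$ is the cone of nonnegative ternary sextics, which is not a shadow [9]. This settles $n=2$.

Let $n\ge3$. The dual of $\mathsf P_{n,3}$ is the cone generated by point evaluations. The function
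$$h=\sum_i\Big[1-\operatorname{tr}(\mathbf P_i\mathbf P_i^T)+\sum_{a>3}(\mathbf P_i)_{aa}\big(1-(\mathbf P_i)_{aa}\big)\Big]$$
belongs to $\mathsf P_{n,3}$. It vanishes exactly when the $V_i$ consist, up to order and phases, of $e_4,\dots,e_n$ and a real orthonormal basis of the span of $e_1,e_2,e_3$. On this set, $\mathsf F_{n,3}$ restricts onto the real $\mathsf F_{3,3}$. The section of the dual cone that annihilates $h$ is therefore isomorphic to the dual of the real $\mathsf P_{3,3}$. It remains to show that the real cone $\mathsf P=\mathsf P_{3,3}$ is not a shadow.

*Part (b): A common space of squares.* Suppose $\mathsf P=\{h_u:\mathbf A(u)\succeq0\}$, with $h_u$ and $\mathbf A(u)$ affine in $u$. Restrict $u$ to the affine hull of the solution set, and $\mathbf A$ to its range at a relative interior point. The inequality is then strictly feasible. By semidefinite duality, each $\mathbf Q\in SO(3)$ admits $\mathbf Z(\mathbf Q)\succeq0$ and $z(\mathbf Q)\ge0$ with
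$$h_u(\mathbf Q)=\operatorname{tr}\big(\mathbf A(u)\mathbf Z(\mathbf Q)\big)+z(\mathbf Q)\quad\text{for all }u.$$
Every element of $\mathsf P$ is thus a sum of squares from one finite-dimensional space $\mathsf V$, spanned by $z^{1/2}$ and the entries of $\mathbf Z^{1/2}$.

These functions can be chosen semialgebraic, and they are then analytic on a dense open set [16]. As $\mathsf P$ is invariant under $\mathbf Q\mapsto\mathbf Q\mathbf Q_0$, we may assume that they are analytic near $\mathbf I$. Regard them as germs in the coordinates $\zeta$ of Lemma 3. Choose a basis $v_j$ adapted to the order of vanishing at 0. Its lowest homogeneous parts $\hat v_j$, of degrees $o_j$, are linearly independent.

*Part (b): A family of nonnegative functions.* For $\eta\ge0$, put
$$q_\eta(s,\xi,\omega)=s^2+\|\omega\|^2-4\xi_1\omega_1+\eta\,(s^2+\|\xi\|^2+\|\omega\|^2).$$
Substitute $x=t\xi$ and $y=t^2\omega$ in (9). Divide the first three equations by $t^2$ and the remaining one by $t^3$. The resulting equations are homogeneous in $(s,\xi,\omega)$ and polynomial in $t$. At $t=0$, they read
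$$s\omega_1=\xi_2\xi_3\ \ \text{(and cyclically)},\qquad\xi_1\omega_1=\xi_2\omega_2=\xi_3\omega_3. \tag{18}$$
We claim that $q_0\ge0$ on the solutions of (18). If $s=0$, some $\xi_i$ vanishes, so $\xi_1\omega_1=0$. Otherwise, scale to $s=1$. Then $q_0$ becomes the Choi–Lam polynomial [11]
$$S(\xi)=1+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2+\xi_1^2\xi_2^2-4\xi_1\xi_2\xi_3,$$
which is nonnegative by the arithmetic–geometric mean inequality.

Fix $\eta>0$. By compactness of the unit sphere, $q_\eta$ remains nonnegative on the solutions of the rescaled equations for all small $t>0$. By Lemma 3,
$$h_t(\mathbf Q)=q_\eta(s,x/t,y/t^2)$$
then belongs to $\mathsf P$.

*Part (b): Passage to the limit.* Evaluate $h_t$ at $\zeta=t\xi$, with $\|\xi\|\le1$. By (10), it converges uniformly, as $t\to0$, to a positive multiple of
$$S_\eta(\xi)=q_\eta\big(1,\xi,(\xi_2\xi_3,\xi_3\xi_1,\xi_1\xi_2)\big).$$
On the other hand, it is a quadratic form with matrix $\mathbf G_t\succeq0$ in the functions $t^{-o_j}v_j(t\xi)$. These converge uniformly to the independent polynomials $\hat v_j(\xi)$. Integration over the unit ball therefore bounds $\operatorname{tr}\mathbf G_t$, and a convergent subsequence shows that $S_\eta$ is a sum of squares of polynomials.

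The sums of squares of degree at most 4 form a closed cone. Letting $\eta\to0$ makes $S$ a sum of squares. By the Newton polytope of $S$, the squared polynomials could involve only $1$, $\xi_2\xi_3$, $\xi_3\xi_1$ and $\xi_1\xi_2$. No product of two of these is $\xi_1\xi_2\xi_3$. This contradiction proves (b).

*Part (c).* The case $n=2$, $d=3$ is the result of [1]; in (a), it is the case $k=1$, where $\mathsf N=\{0\}$. By (b), only $n=2$, $d\ge4$ remains.

Up to an additive constant, $tw_1w_2-(1-w_1^2)^2$ equals $f_{\mathbf\Gamma_0+t\mathbf\Gamma_1}(W)$ for some $\mathbf\Gamma_0\succ0$. As $t\downarrow0$, its maximum is
$$\max_{0\le r\le1}\big(tr\sqrt{1-r^2}-r^4\big)\sim3(t/4)^{4/3}.$$
However, the largest eigenvalue of a symmetric pencil $\mathbf B_0+t\mathbf B_1$ is given by a convergent power series for small $t\ge0$ (Rellich's theorem [17]). Hence no unshifted formula exists. ■
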